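# The Demons of Limited Memory

Claude

*Autonomous unpublished manuscript*

*Abstract.* Kelly left open how von Mises' randomness assumption affects logical reliability. I study how far it reduces the memory needed to assess hypotheses about limiting relative frequency. Data are binary, place selections read them in order, and methods are deterministic and have a free clock. For any countable family of selections, some collective of any prescribed frequency obeys countably many given finite-memory laws that hold almost surely for a fair coin. Hence no finite-memory method verifies a nontrivial frequency hypothesis on all collectives, even gradually, although two states can do so with probability 1. If each selection always picks polynomially many of the first $n$ places, then $o(\log\log n)$ bits never suffice. Given one suitable selection of this kind, $O(\log\log n)$ bits suffice for every open hypothesis. If a method need only accept one frequency $0<q<1$ almost surely, while rejecting every collective of another frequency, the corresponding threshold is of order $\log^* n$ states.

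## 1. Introduction

In chapter 3 of *The Logic of Reliable Inquiry*, Kelly classifies frequency hypotheses by the senses in which they can be reliably assessed. An open interval hypothesis is verifiable in the limit given that the limiting frequency exists, and a point hypothesis is verifiable gradually.[1] He notes that frequentists also assume the data to be random, and he leaves the effect of that assumption for further study.

Both of Kelly's methods keep a running count of the data, so they distinguish at least $n+1$ situations at stage $n$. I will ask how far randomness allows this to be improved. There is reason for optimism. If selected subsequences have the same frequency as the whole stream, the scientist can afford to ignore almost everything he sees.

Data will be 0s and 1s. I write $\varepsilon|n$ for the first $n$ entries of stream $\varepsilon$, $lh(e)$ for the length of a finite sequence $e$, and $P_q$ for the distribution of independent tosses that yield 1 with probability $q$. Logarithms are binary, and $\log^* x$ is the number of logarithms needed to bring $x$ down to at most 1.

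A *selection* is a map $\sigma$ from finite sequences to $\{0,1\}$. It selects place $n$ of $\varepsilon$ if $\sigma(\varepsilon|n)=1$. Let $\mathcal{PS}=\{\sigma_0,\sigma_1,\ldots\}$ be a countable family of selections, including the one that selects every place. Define:

> $\varepsilon$ *is a $p$-collective* $\Leftrightarrow$ *the relative frequency of 1 tends to $p$ on each infinite subsequence of $\varepsilon$ selected by a member of* $\mathcal{PS}$.

The background assumption $\mathcal K$ is that the stream is a $p$-collective for some $p$. The $q$-collectives have $P_q$-probability 1.[2] For $S\subseteq[0,1]$, hypothesis $LRF_S$ says that $p\in S$. It is *trivial* if $S$ is $\emptyset$ or $[0,1]$, and *open* if $S$ is open in $[0,1]$.

Let $r_\sigma(n)$ be the least number of places below $n$ that $\sigma$ selects in any stream. Define:

> $\sigma$ *is persistent* $\Leftrightarrow$ $r_\sigma(n)\to\infty$.
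>
> $\sigma$ *is frequent* $\Leftrightarrow$ *for some $c>0$ and all large $n$,* $r_\sigma(n)\ge n^c$.

By König's lemma, $\sigma$ is persistent just in case it selects infinitely many places in every stream. Kelly's place selections all have this property.

A *memory* consists of disjoint finite sets of states $Q_0,Q_1,\ldots$, called *layers*, an initial state in $Q_0$, and maps $Q_n\times\{0,1\}\to Q_{n+1}$. Let $[e]$ be the state reached on data $e$. The maps may vary arbitrarily with $n$, so the scientist has a clock and pays nothing for computation. Throughout, $g$ is a nondecreasing function with positive integer values, and conjectures lie in $[0,1]$.

> *Method $\alpha$ has memory $g$* $\Leftrightarrow$ $\alpha(e)$ *depends only on $[e]$, for some memory with* $|Q_n|\le g(n)$.

The method has *finite memory* if $g$ can be taken constant. It *verifies $LRF_S$ in the limit* given $\mathcal K$ if, on each stream in $\mathcal K$, its conjectures stabilize to 1 exactly when the hypothesis is correct. It verifies the hypothesis *gradually* if they approach 1 exactly when it is correct. A limiting verifier becomes a gradual one when its conjectures other than 1 are changed to 0, and refuting a hypothesis amounts to verifying its complement. So lower bounds for gradual verification cover limiting and gradual refutation and decision as well.

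**Example 1 Blocks of zeros**

The following idea is Cover's.[3] Cut the stream into $2^k$ blocks of length $k$, for $k=1,2,\ldots$ in turn. The scientist remembers only whether the current block has been all 0s. He says 0 when such a block is completed, and 1 at all other times. The series $\sum_k 2^k(1-q)^k$ converges just in case $q>1/2$. So by the Borel–Cantelli lemmas, this two-state method verifies $LRF_{(1/2,1]}$ in the limit with probability 1, whatever the coin.

A frequentist might hope to trade "with probability 1" for "on every collective" by choosing the selections and the method to suit one another. I will show that no such choice is possible with finite memory (propositions 6 and 7). I will then measure the memory that is required. For illustration, suppose that the method must stabilize to 1 at frequency $2/3$ and must not do so at frequency $1/3$. Propositions 10, 11, and 13 and example 1 give:

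| Success is required on | Enough states | Too few states |
|---|---|---|
| all collectives of both frequencies | $O(\log^6 n)$ | $(\log n)^{o(1)}$ |
| almost all of frequency $2/3$, and all of frequency $1/3$ | $O(\log^* n)$ | $o(\log^* n)$ |
| almost all of both frequencies | 2 | |

The lower bounds hold for every countable family of frequent selections. Each of the first two upper bounds needs one particular frequent selection to be in the family. For the family of all computable persistent selections, proposition 12 says exactly which $g$ suffice for a nontrivial open hypothesis.

The closest earlier results are of three kinds. Ville constructed collectives that violate an almost sure law of their own coin.[4] The collectives constructed here obey prescribed laws of a *different* coin. Next, there are lower bounds for finite-memory tests of a coin's bias, including tests against adversarially chosen biases.[5] These concern machines without clocks, and example 1 shows how much a clock changes. Finally, Wang proved that estimating the number of 1s among $n$ arbitrary data to within $n/3$ takes $\Omega(n)$ states, even with a clock.[6] But his adversary is under no obligation to produce random data. Our demon must satisfy selections that remember everything and may have been designed with the scientist's method in view.

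[1] Kelly (1996), propositions 3.9(b) and 3.14(a). The question about randomness closes section 4 of the chapter.

[2] Doob (1936). The form of selection used here is that of Church (1940), without the computability requirement.

[3] Cover (1969). For later work, see Berg, Ordentlich, and Shayevitz (2024).

[4] Ville (1939). A short proof is in Lieb, Osherson, and Weinstein (2006).

[5] Hellman and Cover (1970), Managoli and Prabhakaran (2026).

[6] Wang (2024), following work on multiplicative error by Ajtai et al. (2022).

## 2. Scripts and Ledgers

The demon must keep the data random while steering the scientist. He will follow a script for the first purpose and depart from it occasionally for the second. A *script* is a map $a$ from finite sequences to $\{0,1\}$. Stream $\varepsilon$ *deviates* at place $t$ if $\varepsilon_t\ne a(\varepsilon|t)$. We need a script whose recommendations are balanced whether or not they are followed.[7]

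**Proposition 2**

*For each $p\in[0,1]$ there is a script $a$ such that, whenever a member of $\mathcal{PS}$ selects infinitely many places $t$ of a stream $\varepsilon$, the average of $a(\varepsilon|t)$ over those places tends to $p$.*

*Proof:* Along a given stream, define $v_t\in\ell^2$ as follows. Its $i$th coordinate is $2^{-i}N^{-2/3}$ if $t$ is the $N$th place selected by $\sigma_i$, and is 0 if $\sigma_i$ does not select $t$. Put $Z_0=0$ and $Z_{t+1}=Z_t+(a_t-p)v_t$, where $a_t=0$ if $\langle Z_t,v_t\rangle\ge0$ and $a_t=1$ otherwise. Then $a_t$ depends only on $\varepsilon|t$, so this defines a script. Since $(a_t-p)\langle Z_t,v_t\rangle\le0$,

$$\|Z_t\|^2\le\sum_{s<t}\|v_s\|^2\le\sum_i4^{-i}\sum_N N^{-4/3}<\infty .$$

Let $b_1,b_2,\ldots$ be the values of $a_t-p$ at the places selected by $\sigma_i$. The partial sums of $\sum b_NN^{-2/3}$ are bounded, so summation by parts gives $b_1+\cdots+b_N=O(N^{2/3})$. ■

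So a stream is a $p$-collective if its deviations from this script have frequency 0 on every infinite selected subsequence. To ensure this, we make the demon pay for his deviations.

A *ledger* with $M$ colors consists of a script, an integer *price* $\pi\ge1$, and an assignment of a color in $\{0,1,\ldots,M\}$ to each finite sequence. The demon starts at some sequence $e$, with a *credit* $C\ge 0$ as his opening balance in each of the colors $1,\ldots,M$. When he extends a sequence by one datum, the balance in that sequence's color rises by 1 if he follows the script and falls by $\pi$ if he deviates. Color 0 is a *stop*: sequences of that color may not be extended. Define:

> *An extension of $e$ is affordable* $\Leftrightarrow$ *it can be reached in this way without any balance becoming negative.*

In particular, $e$ itself is affordable. For $j\ge1$, the *$j$th ledger for $p$* has the script of proposition 2, price $j$, and no stops. It has $2^j$ colors, and the color of $d$ records $(\sigma_0(d),\ldots,\sigma_{j-1}(d))$.

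Suppose a stream is cut at nondecreasing times $n_k\to\infty$, for $k\ge k_0\ge1$. Its *$k$th segment* is the extension of $\varepsilon|n_k$ to $\varepsilon|n_{k+1}$. Balances are opened afresh in each segment.

**Proposition 3**

(a) *If for each $k$ the $k$th segment of $\varepsilon$ is affordable without credit on the $k$th ledger for $p$, then $\varepsilon$ is a $p$-collective.*

(b) *Suppose that every $\sigma\in\mathcal{PS}$ is persistent, and that credits $C(k,j)$ satisfy $\sum_{l\le k}C(l,j)=o(r_\sigma(n_k))$ for each fixed $j$ and $\sigma$. Then there are $j_k\to\infty$ such that, for every $p$, a stream is a $p$-collective if for each $k$ its $k$th segment is affordable with credit $C(k,j_k)$ on the $j_k$th ledger for $p$.*

*Proof:* Consider an initial part of a segment that is affordable with credit $C$ on the $j$th ledger. If $i<j$, the places selected by $\sigma_i$ form a union of colors. So if there are $N$ of them in this part, at most $N/j+2^jC$ are deviations. With $C=0$ and $j\to\infty$, this proves (a).

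For (b), observe that for each fixed $j$ and all large $k$,

$$\sum_{l\le k}\ \sum_{j'\le j}2^{j'}C(l,j')\le r_{\sigma_i}(n_k)/j\quad\text{for all } i<j.$$

Let $j_k$ be nondecreasing and tend to infinity so slowly that this holds with $j=j_k$ for all large $k$. At any time in segment $k$, selection $\sigma_i$ has picked at least $r_{\sigma_i}(n_k)$ places. So the credits granted up to that time add only a vanishing fraction of deviations. ■

[7] This is a variant of Wald's (1937) existence theorem for collectives. The proof uses the steering argument of Blackwell (1956).

## 3. Verification with Finite Memory

We will show that if coin tosses almost certainly take a bounded memory into some set of states, the demon can afford to take it there too. The plan is to grade each state by the best balances with which the demon can reach it, and then to follow the grades along a random run. That calls for a fact about Markov chains.

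A *$(w,\rho)$-ladder* is a finite Markov chain arranged in layers, with each step leading to the next layer. Each state has a *height* in $\{0,1,2,\ldots,\infty\}$. The walk ends in *ruin* at height 0 and in *escape* at height $\infty$. The other states are *live*. We require:

(i) Each layer has at most $w$ live states, and the last layer has none.

(ii) No step lowers the height by more than 1.

(iii) From each live state, the first change of height is upward with probability at least $\rho>0$.

Without the bound $w$, the walk might drift downward and be ruined almost certainly. The bound prevents this, however many layers there are.[8] Let $z_0=\max(2,\lceil1/\rho\rceil)$ and $z_{w+1}=z_w^{\,z_w^3+2}$.

**Proposition 4**

*In a $(w,\rho)$-ladder, the probability of ruin from a live state of height $h$ is at most $(1-1/z_w)^h$.*

*Proof:* Two operations preserve (i)–(iii): raising some live states to height $\infty$, and subtracting a constant from all heights, truncating at 0. It suffices to show that in every $(w,\rho)$-ladder, escape from a live state has probability at least $1/z_w$. For then, by the second operation, the chance of ever falling below one's present height is at most $1-1/z_w$, and by (ii) ruin requires $h$ successive falls of that kind.

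We use induction on $w$. The case $w=0$ is vacuous. Put $z=z_{w-1}$, $c=1/z\le\rho$, and $H=z^3$. Suppose first that the walk starts at a live state of height at least $H$. Discard the earlier layers and the other states of the starting layer.

For $\ell\ge H$, let $t_\ell$ be the first layer with no live state of height below $\ell$. Let *epoch $\ell$* consist of the layers $t$ with $t_\ell\le t<t_{\ell+1}$. Layer $t_H$ is the starting layer, and for large $\ell$ layer $t_\ell$ has no live states. So every step of the walk begins in some epoch. I claim:

> (∗) From a live state of height at least $\ell$ in epoch $\ell$, with probability at least $c^2$, no step begun in that epoch takes the walk below $\ell$.

Each layer of the epoch has a live state of height at most $\ell$. Subtract $\ell$ from all heights, and raise to $\infty$ the remaining live states outside the epoch. The result is a $(w-1,\rho)$-ladder. By the induction hypothesis, a walk starting above $\ell$ has probability at least $c$ of staying above $\ell$ until it escapes or leaves the epoch. A walk starting at $\ell$ first changes height upward with probability at least $\rho$. This proves (∗).

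Call epoch $\ell$ *covered* if each of its layers has a live state of height at least $\ell$. For a covered epoch, raise to $\infty$ all live states that lie outside the epoch or have height at least $\ell$. Again we obtain a $(w-1,\rho)$-ladder.

A walk that is live at the start of epoch $\ell$ has height at least $\ell$. If it is ruined by a step begun in the epoch, then after its last step from $\ell$ to $\ell-1$ it is ruined in the modified ladder. By (∗) and the Markov property, the expected number of steps from $\ell$ to $\ell-1$ begun in the epoch is at most $1/c^2$. Each is followed by ruin in the modified ladder with probability at most $(1-c)^{\ell-1}$. So the total probability of ruin in covered epochs is at most

$$\sum_{\ell\ge H}\frac{(1-c)^{\ell-1}}{c^2}=z^3(1-1/z)^{z^3-1}\le\frac12 .$$

If all epochs are covered, the walk escapes with probability at least $1/2$. Otherwise, let $\ell$ be the first uncovered epoch. With probability at least $1/2$, the walk has escaped by layer $t_\ell$ or is live there. In the latter case, (∗) gives it probability at least $c^2$ of not falling below $\ell$ during the epoch. Since some layer of the epoch has no live state that high, the walk must then escape. So escape has probability at least $c^2/2$.

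Finally, from an arbitrary live state the walk reaches height at least $H$ with probability at least $\rho^{H-1}$, by (iii). Thus it escapes with probability at least $c^{H+2}=1/z_w$. ■

**Proposition 5**

*Fix $0<q<1$, $M$, and $\pi$. For each $w\ge1$ there is $\gamma=\gamma(w,M,\pi,q)>0$, with $\log^*(1/\gamma)=O(w)$, having the following property.*

*Take a ledger with $M$ colors, price $\pi$, and no stops, and a memory with at most $w$ states in each layer from $lh(e)$ through $n$. Let $E\subseteq Q_n$, and let $h\ge0$ be an integer. If $P_q$-tosses lead from $[e]$ into $E$ with probability greater than $(1-\gamma)^{h+1}$, then some extension $d$ of $e$ with $[d]\in E$ is affordable with credit $h\pi$.*

*Proof:* Recolor all sequences of length $n$ as stops. For the sake of the induction, allow earlier stops as well. Call a state *available* if it is $[d]$ for some affordable $d$, and a *goal* if that $d$ can be taken to be a stop. We prove:

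> With probability at least $1-(1-\gamma)^{h+1}$, the tosses lead from $[e]$ through available states to a goal.

When the only stops have length $n$, this event must overlap the event of reaching $E$, and the proposition follows.

We use induction on $M$. If $M=0$, then $[e]$ is a goal, and we take $\gamma=1$. Otherwise let $\gamma'$ be the constant for $M-1$ colors, and put $\theta=\min(q,1-q)$. Give height $\infty$ to the goals and height 0 to the unavailable states. Give any other state $u$ the height $1+\lfloor B/\pi\rfloor$, where $B$ is the greatest value of the minimum balance among affordable $d$ with $[d]=u$.

Condition (i) is clear. A live state of height $\ell\ge2$ is reached by an affordable $d$ that is not a stop and has all balances at least $(\ell-1)\pi$. Both one-step extensions of $d$ have all balances at least $(\ell-2)\pi$. This gives (ii).

For (iii), fix $\ell\ge1$. If $d$ is affordable with balances $B_1,\ldots,B_M\ge(\ell-1)\pi$, its *shortfall* is

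$$D=\sum_i\max(0,\ell\pi-B_i)\le M\pi .$$

We show by induction on $D$ that, with probability at least $(\theta\gamma')^D$, tosses from $[d]$ reach a height above $\ell$ before a height below $\ell$. If $D=0$, the height of $[d]$ already exceeds $\ell$.

If $D>0$, turn into stops all the colors whose balances at $d$ are below $\ell\pi$. At most $M-1$ colors remain. Apply the result for $M-1$ colors, starting at $d$ without credit. Any sequence affordable in this new sense is affordable in the old sense, with no balance lower than at $d$. So with probability at least $\gamma'$, the tosses pass through heights at least $\ell$ to the state of such a sequence $d'$ that is a stop of the new ledger. Choose one $d'$ for each such state.

If $d'$ was already a stop, its state has height $\infty$. Otherwise its color is one of those with a low balance. With probability at least $\theta$, the next toss is $a(d')$, and the resulting state is reached by an affordable sequence with shortfall $D-1$. The Markov property completes the induction on $D$.

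Thus we have a ladder with $\rho=(\theta\gamma')^{M\pi}$. Since $[e]$ has height at least $h+1$, proposition 4 gives the claim with $\gamma=1/z_w$. Each of the $M$ inductive steps adds $O(w)$ to $\log^*(1/\gamma)$. ■

A *finite-memory law* is specified by a memory whose layers are copies of one finite set of *configurations*, together with a family $\mathcal F$ of sets of configurations. A stream *obeys* the law if the set of configurations it visits infinitely often belongs to $\mathcal F$. For example, if $\alpha$ has finite memory, then "the conjectures of $\alpha$ eventually all exceed $s$" is such a law, and so is its negation. One need only add a bit recording whether the current conjecture exceeds $s$.

**Proposition 6**

*Let $\mathcal{PS}$ be any countable family of selections, and let $0<q<1$ and $0\le p\le1$. Let $\mathcal L_1,\mathcal L_2,\ldots$ be finite-memory laws such that $P_q(\mathcal L_1)>0$ and $P_q(\mathcal L_k)=1$ for $k>1$. Then some $p$-collective obeys all of them.*

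No common bound on the sizes of the memories is assumed.

*Proof:* Run the first $k$ memories side by side, and let $A_k$ be the set of their joint configurations. Call $F\subseteq A_k$ *lawful* if, for each $i\le k$, its $i$th projection belongs to the family defining $\mathcal L_i$. Let $R(F,n)$ be the event that from time $n$ on only members of $F$ are visited, each of them infinitely often.

For almost every $\varepsilon$, if $F$ is the set of members of $A_k$ that $\varepsilon$ visits infinitely often, then

$$P_q\big(R(F,n)\ \big|\ \varepsilon|n\big)\to1. \tag{1}$$

Indeed, $\varepsilon\in R(F,m)$ for some $m$, and $R(F,m)\subseteq R(F,n)$ for $n\ge m$. So (1) follows from Lévy's zero-one law, applied to the countably many events $R(F,m)$.

Put $\gamma_k=\gamma(|A_{k+1}|2^{|A_k|},2^k,k,q)$. The demon constructs sequences $e_1\subset e_2\subset\cdots$ of lengths $n_k$, and lawful sets $F_k\subseteq A_k$, such that

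$$P_q\big(R(F_k,n_k)\mid e_k\big)>1-\gamma_k. \tag{2}$$

Since $P_q(\mathcal L_1)>0$, (1) supplies $e_1$ and $F_1$. Given $e_k$ and $F_k$, call an extension $d$ of $e_k$ of length $n>n_k$ *good* if:

(a) the members of $A_k$ visited at times $n_k,\ldots,n$ are exactly those of $F_k$; and

(b) some lawful $F\subseteq A_{k+1}$ projects onto $F_k$ and satisfies $P_q(R(F,n)\mid d)>1-\gamma_{k+1}$.

Almost every stream in $R(F_k,n_k)$ extending $e_k$ obeys $\mathcal L_{k+1}$ and satisfies (1) for $A_{k+1}$. All sufficiently long initial segments of such a stream are good. Hence, by (2), there is an $n$ at which a random extension of $e_k$ is good with probability greater than $1-\gamma_k$.

Goodness depends only on the current member of $A_{k+1}$ and the set of members of $A_k$ visited since $n_k$. A memory with $|A_{k+1}|2^{|A_k|}$ states per layer can keep both. By proposition 5 with $h=0$, some good $d$ is affordable without credit on the $k$th ledger for $p$. Let $e_{k+1}=d$, and take $F_{k+1}$ from (b).

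The resulting stream is a $p$-collective by proposition 3(a). In every segment from the $k$th on, the members of $A_k$ it visits are exactly those of $F_k$. Since $F_k$ is lawful, the stream obeys $\mathcal L_k$. ■

So a countable committee of finite-memory scientists, each of whom almost surely comes to accept a fair coin as fair, will unanimously accept some collective in which the frequency of heads is 0.

**Proposition 7**

*For any countable $\mathcal{PS}$, no nontrivial frequency hypothesis is gradually verifiable given $\mathcal K$ by a method with finite memory.*

*Proof:* Suppose $\alpha$ has finite memory and gradually verifies $LRF_S$. Let $p\in[0,1]$. If $1/2\in S$, each law "the conjectures eventually exceed $1-1/k$" has $P_{1/2}$-probability 1. By proposition 6, $\alpha$ approaches 1 on some $p$-collective, so $p\in S$. If $1/2\notin S$, the negation of one of these laws has positive probability. Some $p$-collective obeys that negation, so $p\notin S$. Since $p$ is arbitrary, the hypothesis is trivial. ■

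Kelly and Juhl show that limiting verifiability is equivalent to the existence of an open unbiased test.[9] A two-state method that rejects whenever the last datum is 1 is such a test for $LRF_{[0,1/2)}$. So their equivalence fails for finite-memory methods, and no countable stock of selections restores it.

[8] The decomposition-separation theorem surveyed in Sonin (2008) also draws conclusions about a nonhomogeneous chain from a bound on its number of states. Proposition 4 is in that spirit, but does not use the theorem.

[9] Kelly (1996), proposition 3.11(a).

## 4. Verification with Growing Memory

How fast must the memory grow? So far we have let a coin stand in for one of the two frequencies. A logically reliable method must cope with demonic data of both frequencies, and this yields a better bound. Two demons will now work together, each with his own ledger, to bring the scientist to the same state. Each state accordingly receives two grades.[10]

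Consider a finite sequence of layers, each a set of at most $w$ pairs of natural numbers. A layer *dominates* a pair if it has a member at least as large in both coordinates. Suppose that for some integer $\Lambda\ge1$ and all $x,y\ge0$:

(I) If a layer other than the last dominates $(x+\Lambda,y+\Lambda)$, the next layer dominates $(x,y)$.

(II) If a layer dominates $(x,y+\Lambda)$, then it and its successors dominate $(x,y)$ until one of them dominates $(x+1,y)$ or the layers run out. The same holds with the coordinates exchanged.

Let $D_{-1}=0$ and $D_k=(\Lambda+1)(D_{k-1}+\Lambda)$, so that $D_k\le(2\Lambda+2)^{k+2}$.

**Proposition 8**

*Under these conditions, if the first layer dominates $(0,D_w)$ or $(D_w,0)$, then no layer is empty.*

*Proof:* We prove the following by induction on $k\ge0$. The proposition is the case $k=w$, $\mathbf z=(0,0)$.

> Let $t\le t'$. Suppose layer $t$ dominates $\mathbf z+(0,D_k)$ or $\mathbf z+(D_k,0)$, and each layer strictly between $t$ and $t'$ has at most $k$ members $\ge\mathbf z$. Then layer $t'$ dominates $\mathbf z$.

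Put $D=D_{k-1}$. Applying (II) $D+\Lambda$ times, we find that the layers from $t$ on dominate $\mathbf z$ until one dominates $\mathbf z+(D+\Lambda,D+\Lambda)$. If this does not happen before $t'$, we are done. Otherwise, by (I), some layer in $(t,t']$ dominates $\mathbf z+(D,D)$. Let $s$ be the last such layer. If $s=t'$, we are done. If not, layer $s$ shows that $k\ge1$.

Put $\mathbf z'=\mathbf z+(D,0)$ and $\mathbf z''=\mathbf z+(0,D)$. Layer $s$ dominates $\mathbf z'+(0,D)$, which equals $\mathbf z''+(D,0)$. We show successively that each layer $u\in(s,t']$ dominates both $\mathbf z'$ and $\mathbf z''$.

Suppose this holds for the layers strictly between $s$ and $u$. By the choice of $s$, no member of such a layer is both $\ge\mathbf z'$ and $\ge\mathbf z''$. So the layer has at most $k-1$ members $\ge\mathbf z'$ and at most $k-1$ members $\ge\mathbf z''$. The statement for $k-1$, applied from $s$ to $u$, shows that layer $u$ dominates both. In particular, layer $t'$ dominates $\mathbf z$. ■

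**Proposition 9**

*Fix $M$, $M'$, and $\pi$. There are credits $C(w)\ge1$, with $\log C(w)$ bounded by a polynomial in $w$, having the following property.*

*Take two ledgers with $M$ and $M'$ colors, price $\pi$, and no stops. Suppose that $[e]=[e']$, and that the layers from $lh(e)$ through $n$ have at most $w$ states each. Then $e$ and $e'$ have extensions of length $n$ that reach the same state and are affordable with credit $C(w)$ on the first and second ledger, respectively.*

*Proof:* Again make all sequences of length $n$ stops, and allow earlier stops. Call a state *shared* if it is $[d]=[d']$ for extensions $d$ of $e$ and $d'$ of $e'$ affordable on their respective ledgers. Call it a *goal* if one of $d,d'$ can be taken to be a stop. We prove by induction on $N=M+M'$ that for a suitable $C$, depending only on $w$, $N$, and $\pi$:

> If either ledger has credit $C$ and the other has none, then some layer contains a goal, and every layer from the start through that one contains a shared state.

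If $M=0$ or $M'=0$, the initial state is a goal, whatever the credit. Otherwise let $C^-$ serve for $N-1$, and put $\Lambda=N(C^-+\pi)$ and $C=D_w$. Let $T$ be the first layer containing a goal, or $n$ if there is none. To each shared state in the layers through $T$, assign the pair $(x,y)$, where $x$ is the greatest minimum balance with which the first demon can affordably reach it, and $y$ is the same for the second. We check (I) and (II).

Before layer $T$, affordable sequences reaching a shared state are not stops. Extending both by the same datum lowers each balance by at most $\pi\le\Lambda$. This gives (I).

For (II), let affordable $d,d'$ reach the same state, with balances at least $x$ and at least $y+\Lambda$, respectively. If all balances of $d$ exceed $x$, there is nothing to prove. Otherwise turn into stops the colors of the first ledger whose balance is exactly $x$. Apply the induction hypothesis from $d,d'$, with no credit on the first ledger and credit $C^-$ on the second.

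Pairs affordable in this new sense are affordable in the old sense. Their first balances are no lower than those of $d$, and their second balances are at most $C^-$ lower than those of $d'$. So the layers dominate $(x,y)$ up to and including one that contains a new goal $[d_1]=[d_1']$.

If that layer is $T$ or later, (II) holds. If it is earlier, neither sequence is an old stop, so the color of $d_1$ has balance exactly $x$. Extend both sequences by the datum that the first script recommends at $d_1$. There is now one fewer color with balance $x$, and the second balances have fallen by at most $C^-+\pi$. After at most $M$ such rounds, we have reached layer $T$ or a layer dominating $(x+1,y)$. The other half of (II) is symmetric.

By proposition 8, every layer through $T$ has a shared state. A shared state in layer $n$ is a goal, so layer $T$ contains a goal in either case. This completes the induction. Finally,

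$$\log C\le(w+2)\log\big(2N(C^-+\pi)+2\big),$$

so $\log C$ is bounded by a polynomial in $w$ for fixed $N$ and $\pi$. ■

**Proposition 10**

*Suppose that every $\sigma\in\mathcal{PS}$ is persistent and satisfies*

$$\log g(n)=o(\log\log r_\sigma(n)).$$

*Let $\alpha$ have memory $g$, and let $p,p'\in[0,1]$. Then there are a $p$-collective and a $p'$-collective such that $\alpha$ approaches 1 on both or on neither. Hence no nontrivial frequency hypothesis is gradually verifiable given $\mathcal K$ with memory $g$.*

*Proof:* We may assume that $g$ is unbounded, since a bounded $g$ can be enlarged slowly enough to meet the countably many conditions. For $k\ge g(0)$, let $n_k$ be the last $n$ with $g(n)\le k$. Since $g(n_k+1)>k$ and $r_\sigma(n_k)\ge r_\sigma(n_k+1)-1$, we have $\log k=o(\log\log r_\sigma(n_k))$.

During segment $k$, enlarge the memory to record the least conjecture made since time $n_k$, rounded down to a multiple of $1/k$. This takes at most $(k+1)^2$ states per layer. Let $C(k,j)$ be the credit of proposition 9 for that many states, price $j$, and $2^j$ colors on each ledger. For fixed $j$,

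$$\log\log\Big(k\sum_{l\le k}C(l,j)\Big)=O(\log k).$$

So eventually $k\sum_{l\le k}C(l,j)\le r_\sigma(n_k)$, and proposition 3(b) supplies a sequence $j_k$.

The demons present the same data up to the first cut. In segment $k$, they apply proposition 9 to the enlarged memory and the $j_k$th ledgers for $p$ and $p'$. Thus they end each segment in the same state, and they produce a $p$-collective and a $p'$-collective. The least conjectures in their $k$th segments differ by at most $1/k$. So $\alpha$ approaches 1 on both streams or on neither. ■

For frequent selections, this rules out $o(\log\log n)$ bits of memory. One might expect that much more is needed, since it takes order $\log n$ bits to count the 1s among polynomially many places. But a scientist can store a number in the clock, by waiting until a time that encodes it. A selection can be made to wait with him.

**Proposition 11**

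(a) *Let times $m_2,m_3,\ldots$ satisfy $m_{J+1}>m_J+J^{8J}$. There is a persistent selection $\sigma$, computable from these times, with the following property. If $\sigma\in\mathcal{PS}$ and $g(m_J)\ge3J^6$ for infinitely many $J$, then every open frequency hypothesis is verifiable in the limit given $\mathcal K$ with memory $g$.*

(b) *There is a computable frequent selection $\sigma$ such that, if $\sigma\in\mathcal{PS}$, every open frequency hypothesis is verifiable in the limit given $\mathcal K$ with memory $O(\log^6n)$.*

*Proof:* (a) Fix $J\ge2$ and put $b=J^2$. We define procedures $E_0,\ldots,E_J$. Each runs for a fixed time and returns an integer between 0 and $b$. Procedure $E_0$ selects one place and returns $b$ times the datum found there.

Procedure $E_{i+1}$ adds up the results of $b$ runs of $E_i$, in $b$ rounds. Each round is divided into slots $0,1,\ldots,b^2$, each as long as a run of $E_i$. Suppose the total at the start of the round is $u$. The procedure holds $u$, selecting nothing, until slot $u$. In that slot it runs $E_i$ *without storing $u$*, which can be read off the clock. It then adds the result to $u$ and holds the new total, marked as finished, until the round ends. After the last round it returns the total divided by $b$, rounded down.

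By induction, $E_i$ selects exactly $b^i$ places and takes time at most $b^{4i}$. Its result, divided by $b$, is within $i/b$ of the frequency of 1 at the selected places. Each level adds at most $2(b^2+1)$ states per layer. So $E_J$ selects $J^{2J}$ places, takes time at most $J^{8J}$, uses at most $3J^5$ states, and yields an estimate with error at most $1/J$.

Let $\sigma$ select whatever $E_J$ selects when started at time $m_J$, for each $J$. The runs before $E_J$ select only $o(J^{2J})$ places in all. So on a $p$-collective the estimates tend to $p$.

Let $S$ be open. The scientist runs $E_J$ for those $J$ with $g(m_J)\ge3J^6$. He also keeps the number $i$ of 0s he has conjectured, and the bound $3J^6$ leaves room for it. At the end of a run, he says 0 if some point of $[0,1]-S$ is within $1/(i+1)$ of the estimate. On all other occasions he says 1.

Suppose $p\in S$. If he said 0 infinitely often, the radius would tend to 0 while the estimates tend to $p$, which is impossible since $S$ is open. Suppose $p\notin S$. If he said 0 only finitely often, the radius would become constant, and $p$ would eventually lie within it, forcing another 0. So he stabilizes to 1 just in case $p\in S$.

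(b) Take $m_2=0$ and $m_{J+1}=m_J+J^{8J}+1$. For large $J$ and $m_J\le n<m_{J+1}$, we have $n\le2J^{8J}$ and $r_\sigma(n)\ge(J-1)^{2(J-1)}\ge n^{1/5}$. Also $\log^6m_J\ge3J^6$ for large $J$. ■

These bounds yield an exact answer for the computable persistent selections. Neither $g$ nor the method is required to be computable.

**Proposition 12**

*Let $\mathcal{PS}$ consist of all computable persistent selections, and let $LRF_S$ be open and nontrivial. Then:*

> *$LRF_S$ is verifiable in the limit given $\mathcal K$ with memory $g$*
> $\Leftrightarrow$ *for some computable, nondecreasing, unbounded $f$, $g(n)\ge f(n)$ infinitely often.*

*Proof:* ($\Leftarrow$) Choose computable times as in proposition 11(a), with $f(m_{J-1})\ge3J^6$ for $J\ge3$. If $g(n)\ge f(n)$ and $m_{J-1}\le n<m_J$, then $g(m_J)\ge3J^6$. This happens for infinitely many $J$.

($\Rightarrow$) Suppose there is no such $f$. For each $\sigma\in\mathcal{PS}$, the function $\log^*r_\sigma$ is computable, nondecreasing, and unbounded, so it eventually exceeds $g$. Proposition 10 applies. ■

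[10] Labeling a state by the extreme counts of the inputs that reach it is the starting point of Ajtai et al. (2022) and Wang (2024). Here the places that count depend on the input, and a different argument is needed.

## 5. Verification with One Probabilistic Guarantee

Between example 1 and logical reliability lies a mixed standard. The scientist may be content to accept a true hypothesis with probability 1, while insisting that he never stabilize to it on a collective with a specified rival frequency. Proposition 6 shows that even this needs unbounded memory, but its proof involves towers of exponentials. It turns out that the towers reflect the true cost.

**Proposition 13**

*Let $0<q<1$, and let $p\in[0,1]$ differ from $q$.*

(a) *Suppose that every $\sigma\in\mathcal{PS}$ is persistent and satisfies $g(n)=o(\log^*r_\sigma(n))$. If a method with memory $g$ stabilizes to 1 with positive $P_q$-probability, then it stabilizes to 1 on some $p$-collective.*

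(b) *There are a frequent selection $\sigma$ and a method with memory $O(\log^*n)$ that stabilizes to 1 with $P_q$-probability 1 but, provided $\sigma\in\mathcal{PS}$, on no $p$-collective.*

*Proof:* (a) As in proposition 10, assume $g$ unbounded and define $n_k$. This time $k=o(\log^*r_\sigma(n_k))$. For some $m$, the event $\mathcal T$ that the method says 1 at all times from $m$ on has positive probability. Add one state to each layer, to be occupied forever once $\mathcal T$ is violated. Then $v(d)=P_q(\mathcal T\mid d)$ depends only on the state reached on $d$.

For some large $k$ there is a sequence $e_k$ of length $n_k$ with $v(e_k)\ge2^{-k}$. Whenever this inequality holds, a random extension to length $n_{k+1}$ has $v\ge2^{-k-1}$ with probability at least $2^{-k-1}$, because $v$ is a martingale bounded by 1. The layers concerned have at most $k+2$ states. Put

$$C(k,j)=j\,\big\lceil (k+1)/\gamma(k+2,2^j,j,q)\big\rceil .$$

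By proposition 5, some extension $e_{k+1}$ of length $n_{k+1}$ with $v(e_{k+1})\ge2^{-k-1}$ is affordable with credit $C(k,j)$ on the $j$th ledger for $p$. For fixed $j$, we have $\log^*\big(k\sum_{l\le k}C(l,j)\big)=O(k)$, so proposition 3(b) applies. Using its $j_k$ in segment $k$, the demon produces a $p$-collective along which $v$ never vanishes. That stream never violates $\mathcal T$.

(b) By symmetry, suppose $p<q$, and fix $s$ with $p<s<q$. The *score* of a stretch of data is the sum of $\varepsilon_t-s$ over its selected places. A *trial of length $L$* is a procedure that reads $L$ data, selects at least $L^{1/4}$ of them, and ends by passing or failing. It may pass only if the score is at least 1, and it must fail with $P_q$-probability at most $2^{-L^{1/4}}$. By Hoeffding's inequality, selecting everything and counting gives a trial of any sufficiently large length $L_0$.

Given a trial of length $L\ge L_0$, put $m=\lfloor2^{L^{1/4}}/(2L)\rfloor$. We take $L_0$ large enough that $m\ge L$. Build a new trial from $m$ rounds, each with time for $mL$ repetitions of the old one. When a repetition fails, wait for the next round. If all repetitions in some round pass, wait until the end and pass. If no round succeeds, fail. Nothing is selected while waiting. Pad the length from $m^2L^2$ to $m^4$.

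The new procedure runs the old trial at least $m$ times, so it selects at least $m$ places. Each round fails with probability at most $1/2$, so the whole fails with probability at most $2^{-m}$. If it passes, at least $mL$ repetitions have passed and at most $m-1$ have failed, so the score is at least $mL-(m-1)L\ge1$. It is therefore a trial of length $m^4$. It needs only two more states per layer than the old one, one for each kind of waiting.

Iterating gives trials of lengths $L_0,L_1,\ldots$, with $L_{i+1}=m_i^4$ and $m_{i+1}=\lfloor2^{m_i}/(2m_i^4)\rfloor$. Thus $i=O(\log^*L_i)$. For $i=0,1,\ldots$ in turn, the scientist runs the $i$th trial $m_i$ times. He says 0 when one of these runs has just failed, and 1 otherwise. For $i\ge1$, the $i$th trial is used only after time $L_{i-1}$ and has $O(i)$ states per layer. So his memory is $O(\log^*n)$.

Let $\sigma$ select what these runs select. During the $u$th run of the $i$th trial, for $i\ge1$, at least $um_{i-1}$ places have been selected and the time is at most $(u+1)m_{i-1}^4$. Hence $r_\sigma(n)\ge(n/2)^{1/4}$ for large $n$, and $\sigma$ is frequent.

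Under $P_q$, the expected number of failed runs is at most $\sum_i1/(2L_i)<\infty$, so the method almost surely stabilizes to 1. On any stream where it does so, the total score at the ends of runs tends to $+\infty$. On a $p$-collective the total score tends to $-\infty$. ■

## Exercises and Open Problems

1\. Proposition 7 concerns deterministic methods. Suppose instead that a finite-memory scientist may toss private coins whose biases depend on the time. Show that on each stream with limiting frequency $p\ne1/2$, he can, with probability 1, stabilize to 1 just in case $p>1/2$. (Sample one place uniformly from each interval $[2^i,2^{i+1})$, and apply example 1 to the samples.)

\*2. (Open.) For frequent selections, propositions 10 and 11 locate the number of bits up to a constant factor, and so locate the number of states only up to a power. Can some countable family of frequent selections make a nontrivial frequency hypothesis verifiable in the limit with $o(\log n)$ states?

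\*3. (Open.) The demon's ledgers depend on the selections reading the data in order. Does proposition 7 survive for Kolmogorov–Loveland selections, which may inspect later places before deciding whether to select an earlier, unread one?
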